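# How Much Power Headroom Do Co-Located AI Training Jobs Need? A Sharp Worst-Case Law for Phase-Scattering Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

A training job alternates between a high-power compute phase and a low-power communication phase. When many jobs share a power cap, the throttling that enforces the cap can lock their cycles together. An operator can avoid this by keeping the total below the cap, and pays either in headroom above the mean load or in throughput. We determine the worst-case exchange rate up to absolute constants. The jobs have known waveforms, individually adjustable speeds, and iteration periods within a factor $3/2$ of one another. Power is measured in units of one job's swing.

*Headroom.* For at most $N$ two-level jobs, each slowed by at most a fraction $\varepsilon\le1/2$, the worst-case headroom has order $\varepsilon^{-1/2}$ when $\varepsilon N\ge1$, whatever the fleet size. Otherwise it has order $\min\{N,\sqrt{N\log(e/(\varepsilon N))}\}$. A fixed periodic timetable achieves this at every instant, and no adaptive schedule improves the order.

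*Reach.* For traces of bounded variation that need not be periodic, with each job behind at most $d$ caps, one schedule holds every cap's load within $O(\sqrt d\,(\varepsilon^{-1/2}+\log N))$ of its local mean. This part uses the recently proved Komlós bound.

*Price.* For $N$ two-level jobs with comparable swings, duty cycles in $[1/4,3/4]$ and independent rates of bounded density, improving on the $\sqrt N$ swing of independent phases costs, with high probability, a fixed fraction of one job's throughput in total. This holds even if arbitrary stalls are allowed. Giving up $\Lambda$ jobs' throughput, $1\le\Lambda\le N/2$, brings the peak down to $O(\sqrt{N/\Lambda})$.

## 1. Introduction

**The phenomenon.** The power drawn by a large training job is close to a square wave with a period of a few seconds. A site that runs many jobs sees the sum of these waves and enforces a cap on it by slowing computation. Le Roux Tardif [1] showed, by averaging and simulation, that this feedback couples the jobs. With a control delay it can lock them, at the iteration frequency or at a harmonic, and the aggregate swing then grows like $N$ instead of $\sqrt N$.

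**From the hazard to its price.** The remedy proposed in [1] is phase-scattering scheduling, in which jobs are deliberately detuned and offset. Its cost is estimated there to first order, and a rigorous accounting is left open. The underlying question is one of capacity planning. If each job may be slowed by a fraction $\varepsilon$, how far above the mean load must the cap sit so that it never binds? Such a cap couples nothing, so the answer protects every harmonic at every delay.

**Spreading the rates does not bound the peak.** Jobs running at rationally independent constant rates eventually all compute at once, by Kronecker's theorem. Their typical swing has order $\sqrt N$, but their peak has order $N$ for every choice of offsets. The schedule constructed here instead makes nearby rates equal and all rates commensurate, and then balances the offsets over the common period.

**Contributions.** All statements are made under Assumptions 1–3, and orders are up to absolute constants.

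1. **The headroom law.** For two-level jobs we determine the worst-case headroom for every $N$ and every $\varepsilon\le1/2$ (Theorem 1). It stops growing once $N$ reaches $1/\varepsilon$. A static timetable attains the optimal order among all schedules that slow each job by at most $\varepsilon$ at every instant.
2. **General traces and several caps.** The bound $\varepsilon^{-1/2}$ survives, with an additive $\log N$, for known traces of bounded variation, periodic or not. One schedule serves all caps at once, at the cost of a factor $\sqrt d$ when each job is behind at most $d$ of them (Theorem 2).
3. **A lower bound for each periodic fleet.** Jobs with isolated rates and a substantial fundamental contribute their full order to the mean-square swing, unless enough throughput is given up. Only the long-run total loss is constrained (Theorem 3). For random rates, the threshold is of the order of one job's throughput (Corollary 2).

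**Scope.** The results are exact statements about a deterministic model at finite $N$, without averaging. They concern caps above the mean load, whereas the analysis in [1] mainly concerns caps that bind most of the time. We do not evaluate the constants, and we use no facility data.

**Outline.** Section 2 states the quoted tools, Section 3 the model, and Section 4 the results with proof sketches. Sections 5–7 discuss earlier work and limitations. The full proofs are in Appendices A–F.

## 2. Preliminaries

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We write $\mathrm e(x)=e^{2\pi ix}$, $\{x\}$ for the fractional part, and $x_+=\max(x,0)$.

### 2.1 Balancing vectors

**Partial colouring** (Lovett and Meka [6]). Let $v_1,\dots,v_m\in\mathbb R^n$ and $x^0\in[-1,1]^n$. Let $\lambda_i\ge0$ satisfy $\sum_i e^{-\lambda_i^2/16}\le n/16$. Then some $x\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies
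$$|\langle x-x^0,v_i\rangle|\le\lambda_i\|v_i\|_2\quad\text{for all } i.$$
In [6] the coordinates are within an arbitrarily small tolerance of $\pm1$. The form above follows by compactness.

**The Komlós bound** (Guo, Fang and Lu [7]; see also Karingula and Lovett [8]). If $v_1,\dots,v_n\in\mathbb R^m$ have Euclidean norm at most one, there are signs $\sigma_j$ with $\|\sum_j\sigma_jv_j\|_\infty\le C$. We use this only for Theorem 2.

### 2.2 Concentration and maximal Fourier integrals

**Convex concentration** (Talagrand [9]). If $\Psi:\mathbb R^n\to\mathbb R$ is convex and $\lambda$-Lipschitz, and $\sigma$ is uniform on $\{\pm1\}^n$, then
$$\Pr(|\Psi(\sigma)-\mathbb E\Psi|\ge t)\le Ce^{-ct^2/\lambda^2}.$$

**The Carleson–Hunt inequality** ([10, 11]; for the real line see [12]). For every Schwartz function $F$,
$$\int_{\mathbb R}\sup_s\Big|\int_{-\infty}^sF(s')\,\mathrm e(-xs')\,ds'\Big|^2dx\le C\|F\|_2^2. \tag{1}$$

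## 3. From training jobs to a scheduling problem

### 3.1 Standing assumptions and notation

Job $j$ has a phase $\varphi_j(t)\in\mathbb R$, counted in iterations, and draws power $P_j(\varphi_j(t))$. The total is $P_{\rm tot}(t)$.

**Assumption 1 (Known traces).** Each $P_j$ is known to the scheduler and right-continuous. It takes values in an interval of length $1$ and has total variation at most $2$ on every unit interval. A job is *periodic* if $P_j$ has period $1$. It is *two-level* if
$$P_j(\varphi)=P_j^{\rm lo}+A_j\chi_j(\varphi),\qquad \chi_j(\varphi)=\mathbf 1[\{\varphi\}<\delta_j],\qquad 0<A_j\le1,\quad 0<\delta_j<1.$$
*Justification:* two-level jobs are the model of [1], here with arbitrary swings and duty cycles. The numerical bounds fix the unit of power. *Cost:* for traces with several pulses per iteration, that unit is correspondingly larger than the swing.

**Assumption 2 (One band of rates).** The natural iteration rates $\nu_j$ lie in $[1,3/2]$. *Cost:* a wider fleet is split into bands of ratio $3/2$, and the upper bounds add. The periods of 2–6 s quoted in [1] need three bands.

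**Assumption 3 (Per-job pacing).** A *schedule* consists of initial phases and measurable slowdowns $u_j(t)\in[0,1]$, with
$$\dot\varphi_j=\nu_j\,(1-u_j(t)).\tag{2}$$
It is an *$\varepsilon$-schedule* if $u_j\le\varepsilon$ always, and *static* if each $u_j$ is constant. *Justification:* static schedules are the detuning and offsetting proposed in [1]. General schedules include every feedback policy that acts by slowing jobs. *Cost:* as in [1], slowing a job does not change its power at a given phase.

### 3.2 Headroom and loss

For a periodic fleet put
$$\bar P_j=\int_0^1P_j,\qquad \bar P=\sum_j\bar P_j,\qquad X(t)=P_{\rm tot}(t)-\bar P.$$
The *headroom* of a schedule is $\limsup_{t\to\infty}X(t)$. Its *total loss* is
$$\Lambda=\limsup_{T\to\infty}\frac1T\int_0^TU(t)\,dt,\qquad U=\sum_ju_j.$$
Thus $\Lambda=1$ means that the whole fleet gives up one job's worth of throughput.

## 4. Analysis

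### 4.1 The headroom law

Define
$$B(N,\varepsilon)=\begin{cases}\varepsilon^{-1/2},&\varepsilon N\ge1,\\[3pt] \min\Big\{N,\ \sqrt{N\log\dfrac{e}{\varepsilon N}}\Big\},&\varepsilon N\le1.\end{cases}\tag{3}$$
This is nondecreasing in $N$ and never exceeds $\varepsilon^{-1/2}$.

**Theorem 1 (Worst-case headroom).** *Under Assumptions 1–3, let $N\ge1$ and $0<\varepsilon\le1/2$.*

*(i) Every fleet of at most $N$ two-level jobs has a static $\varepsilon$-schedule with $|X(t)|\le C\,B(N,\varepsilon)$ for all $t$.*

*(ii) There is a fleet of at most $N$ two-level jobs, all with $A_j=1$ and $\delta_j=1/2$, for which every $\varepsilon$-schedule has headroom at least $c\,B(N,\varepsilon)$.*

*Proof sketch.* Round the rates down to a grid of spacing about $\varepsilon$. Among jobs of equal rate, lay the compute phases end to end in order of decreasing swing. Their sum telescopes to a function no rougher than two jobs. At most about $1/\varepsilon$ such functions remain, and their offsets are chosen by partial colouring (Appendices A and B).

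For (ii), the excess of the load over its mean controls a weighted Kuramoto order parameter (Appendix D). We then build rates on three scales so that this order parameter repeatedly becomes large from any initial phases (Appendix E). ∎

When $\varepsilon N\ge1$, the fleet in (ii) has of order $1/\varepsilon$ jobs. A particular larger fleet may need less headroom.

**Corollary 1 (The cap never binds).** *Add the throttle of [1] to the schedule of Theorem 1(i):*
$$\dot\varphi_j=\nu_j(1-u_j)\big[1-\eta_j\chi_j(\varphi_j)\,h(P_{\rm tot}(t-\tau)-P_{\rm cap})\big],$$
*where $\tau>0$ and $h=0$ on $(-\infty,0]$. Suppose that $P_{\rm cap}\ge\bar P+CB(N,\varepsilon)$, that the load is at most $P_{\rm cap}$ on $[-\tau,0]$, and that the jobs start at their scheduled phases. Then the throttle never acts, whatever $\tau$, $\eta_j$ and $h$ are.*

*Proof.* If the load is at most $P_{\rm cap}$ up to time $k\tau$, the bracket equals one up to time $(k+1)\tau$. The jobs follow the timetable during that interval, so the load stays at most $P_{\rm cap}$. Induct on $k$. ∎

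### 4.2 General traces and several caps

A site has caps at several levels of its power-delivery tree. We represent them by a family $\mathcal D$ of sets of jobs, called domains. The domains need not be nested.

**Theorem 2 (One schedule for all caps).** *Consider $N$ jobs under Assumptions 1–3, not necessarily periodic, each belonging to at most $d$ domains. For $0<\varepsilon\le1/2$ there is an $\varepsilon$-schedule, with $\varphi_j(0)\in[-3,0]$, such that for all $D\in\mathcal D$ and all $t$,*
$$\Big|\sum_{j\in D}\big(P_j(\varphi_j(t))-\bar P_j(t)\big)\Big|\le C\sqrt d\,\big(\varepsilon^{-1/2}+\log N\big).\tag{4}$$
*Here $\bar P_j(t)$ is a mixture of one-iteration averages $\int_s^{s+1}P_j$ with $|s-\varphi_j(t)|\le3$, so it equals $\bar P_j$ for a periodic job. If all traces are $M$-Lipschitz, $M\ge1$, then $\log N$ may be replaced by $\log^{3/2}(eM)$. The traces need only be known $C/\varepsilon$ iterations ahead.*

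*Proof sketch.* Add to each phase slow random bumps on a sequence of scales, so that the expected load is the local mean. Then fix the bumps from coarse to fine by vector balancing. The finer bumps, still random, smooth the traces, which makes every step but the finest independent of $N$ (Appendix C). ∎

For $d=1$ and $1/\varepsilon\le N\le e^{1/\sqrt\varepsilon}$, Theorem 1(ii) shows that (4) has the optimal order.

### 4.3 The price of beating the incoherent baseline

Theorem 1(ii) limits the slowdown at every instant. A scheduler might hope to do better by saving its budget and stalling jobs at well-chosen moments. The next result allows this, and applies to a given fleet.

Call a periodic job *$\Delta$-exposed* if its rate differs from every other job's rate by at least $\Delta$, and its first Fourier coefficient satisfies $|\hat P_j(1)|\ge1/10$. For a two-level job $|\hat P_j(1)|=A_j\sin(\pi\delta_j)/\pi$. The second condition therefore holds when $A_j\ge1/2$ and $\delta_j\in[1/4,3/4]$.

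**Theorem 3 (Lower bound under long-run loss).** *Consider a periodic fleet under Assumptions 1–3 with $n\ge1$ jobs that are $\Delta$-exposed, where $0<\Delta\le1/2$. Every schedule with total loss $\Lambda\le c\,n\Delta$ satisfies*
$$\liminf_{T\to\infty}\frac1T\int_0^TX_+(t)^2\,dt\ge c\,n.$$
*In particular its headroom is at least $\sqrt{cn}$.*

*Proof sketch.* Over a window of length $1/\Delta$, test the order parameter against the exposed frequencies. A stall of one job leaks into a frequency at distance $k\Delta$ with amplitude about $1/k$. Adding these leaks in absolute value would lose a factor $\log n$. Since the scheduler chooses the stall times, the cancellation needed is a maximal one, and (1) supplies it (Appendix F). ∎

For small $\varepsilon$, apply this to $\lfloor c/\varepsilon\rfloor$ unit jobs with $\delta_j=1/2$ and equally spaced rates. The lower bound $c\,\varepsilon^{-1/2}$ then holds even when $\varepsilon$ limits only the loss averaged over jobs and time.

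**Corollary 2 (One job's throughput is the threshold).** *Take $N$ two-level jobs with $A_j\ge1/2$ and $\delta_j\in[1/4,3/4]$. Draw their rates independently from a density on $[1,3/2]$ bounded by $\rho$.*

*(i) With probability at least $1-e^{-cN}$, every schedule with total loss at most $c/\rho$ has long-run mean-square swing at least $cN$.*

*(ii) For all rates and all $1\le\Lambda\le N/2$, some static schedule with total loss at most $\Lambda$ has $|X(t)|\le C\sqrt{N/\Lambda}$ for all $t$.*

*Proof.* Let $\Delta=1/(8\rho N)$. Each job fails to be exposed with probability at most $2\Delta\rho N=1/4$. Moving one rate changes the number $n$ of exposed jobs by at most three. By the bounded-differences inequality [13], $n\ge N/2$ with probability at least $1-e^{-cN}$. Then $n\Delta\ge1/(16\rho)$, and Theorem 3 gives (i). Part (ii) is Theorem 1(i) with $\varepsilon=\Lambda/N$. ∎

## 5. Related work

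**Synchronization behind shared resources.** The waveform, the throttle and the idea of phase scattering come from [1]. A companion paper [2] characterizes collision-free staggering of identical checkpointing jobs. Neither bounds the peak of a heterogeneous fleet in terms of the throughput given up.

**Smoothing by scheduling.** Zhu, Tian and Xu [3] choose launch delays by model predictive control and report numerical reductions of the swing. They observe that fixed offsets cannot cancel all the fluctuations of jobs with different periods. Theorem 3 proves a quantitative form of that observation for all schedules of small loss. CASSINI [4] uses time shifts to interleave the network demands of training jobs, and [5] addresses transients in hardware. We know of no earlier matching upper and lower bounds for headroom against throughput.

**Staggering periodic demands.** Inventory staggering [14, 15] minimizes the peak of a sum of periodic sawtooth functions. The guarantees there are mainly multiplicative, whereas ours are additive around the mean. Rounding periods to commensurate values is a standard device in that field [16], and our end-to-end placement is McNaughton's wrap-around rule [17].

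**Discrepancy and harmonic analysis.** The form of (3) is that of Spencer's discrepancy bound [18], which he also applied to trigonometric polynomials. Our chaining argument follows Matoušek [19], and the halving in Lemma 3 follows Lovász, Spencer and Vesztergombi [20]. Lemma 5 is a simple variant of Kashin's splitting [21]. Discarding frequencies in Appendix F is the Calderón–Zygmund exceptional-set device. Our contribution is the scheduling law, the multiscale construction, and the lower bounds against time-varying schedules.

## 6. Discussion

**Implementation by idling.** Theorem 1(i) needs no clock control. One can pad each communication phase with idle time until the job has its rounded rate. The padded job is again two-level, so Appendix B applies unchanged, around a mean no larger than $\bar P$.

**Timing errors.** Suppose each two-level job may be up to $\gamma$ cycles off its timetable. Widen every pulse by $\gamma$ on both sides and schedule the widened fleet, treating a pulse that fills its cycle as a constant load. Then
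$$P_{\rm tot}\le\bar P+2\gamma\sum_jA_j+CB(N,\varepsilon).$$
This guarantee is independent of fleet size only if timing precision improves as the fleet grows.

**Limits.** Corollary 1 does not describe recovery after a disturbance large enough to trigger the throttle. Forecast errors and the overhead of pacing are not modelled. Since the constants are not evaluated, the results give scaling laws and not a sizing rule for a particular site.

## 7. Conclusion

For known two-level jobs in one band of rates, a slowdown of $\varepsilon$ buys a guaranteed headroom of order $\varepsilon^{-1/2}$, however many jobs share the cap. Once $N\ge1/\varepsilon$ this is optimal in the worst case, so halving the guaranteed headroom costs about four times the throughput.

Three questions remain open. Is the term $\log N$ in (4) necessary? Does the second line of (3) remain a lower bound when only long-run loss is constrained? And what is the corresponding law when all jobs must be steered through one shared throttle signal?

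## Appendix A. Balancing functions of bounded variation

For $n,L\ge1$ put
$$\beta(n,L)=\begin{cases}\sqrt{n\log(eL/n)},&n\le L,\\ \sqrt L\,\log(en/L),&n\ge L.\end{cases}$$

**Lemma 1.** *Let $J$ be a compact interval, and let $g_1,\dots,g_n:J\to[-1,1]$ each have total variation at most $L$. There are signs $\sigma_j$ with $\sup_J|\sum_j\sigma_jg_j|\le C\beta(n,L)$.*

*Proof.* Write $g=(g_1,\dots,g_n)$. We first show that for every $x^0\in[-1,1]^n$ there is $x\in[-1,1]^n$, with at least half its coordinates equal to $\pm1$, such that
$$\sup_t|\langle x-x^0,g(t)\rangle|\le C\beta(\min(n,L),L).\tag{5}$$
This is trivial for $n\le128$, so let $n>128$.

Let $V(t)\in[0,nL]$ be the sum of the variations of the $g_j$ up to time $t$. The *cells of level $r$* are the nonempty level sets of $\lfloor2^rV/(nL)\rfloor$. There are at most $2^{r+1}$ of them, and they refine the cells of level $r-1$. If $s,t$ lie in one such cell, then
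$$\|g(s)-g(t)\|_1\le nL2^{-r},\qquad \|g(s)-g(t)\|_2^2\le2nL2^{-r}.$$
Choose a point in each cell, and let $\pi_rt$ be the point chosen in the level-$r$ cell of $t$. For $r_0$ specified below, and $r_1>r_0$ with $2^{r_1}\ge nL$,
$$g(t)=g(\pi_{r_0}t)+\sum_{r=r_0+1}^{r_1}\big(g(\pi_rt)-g(\pi_{r-1}t)\big)+\big(g(t)-g(\pi_{r_1}t)\big).$$
The last term contributes at most $2$ to (5). Level $r$ supplies at most $2^{r+1}$ distinct vectors. Their norms are at most $\sqrt n$ for $r=r_0$, and at most $2\sqrt{nL2^{-r}}$ for $r>r_0$. Apply partial colouring to these vectors, with threshold $\lambda_r$ at level $r$.

*Case $n\le L$.* Take $L\le2^{r_0}<2L$ and $\lambda_r^2=16\log(256L/n)+32(r-r_0)$. The sum in the hypothesis is at most $\frac n{64}\sum_{i\ge0}(2e^{-2})^i<\frac n{16}$. The error is at most
$$2+2\sum_{i\ge0}\lambda_{r_0+i}\sqrt{n2^{-i}}\le C\sqrt{n\log(eL/n)}.$$

*Case $n>L$.* Take $n/128<2^{r_0}\le n/64$ and $\lambda_r^2=32(r-r_0)$. The sum is at most $\frac n{32}\sum_{i\ge0}(2e^{-2})^i<\frac n{16}$. Since $\lambda_{r_0}=0$, the error is at most
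$$2+2\sum_{i\ge1}\sqrt{32i}\,\sqrt{128L2^{-i}}\le C\sqrt L.$$

This proves (5). Start from $x^0=0$ and apply (5) repeatedly to the coordinates not yet equal to $\pm1$. After $i$ rounds at most $n2^{-i}$ remain. The right side of (5) is nondecreasing in $n$, and summing it over these values gives $C\beta(n,L)$. ∎

**Lemma 2.** *Let $J$ have integer length $\ell\ge1$, and let $g_1,\dots,g_n:J\to[-1,1]$ each have variation at most $4\ell$. Suppose each index belongs to at most $d$ sets of a family $\mathcal D$. There are signs for which $\max_D\sup_J|\sum_{j\in D}\sigma_jg_j|$ is at most*

*(a) $C\sqrt{d\ell}\,\log(en)$ in general;*

*(b) $C\sqrt{d\ell}\,\log^{3/2}(eM)$ if every $g_j$ is $M$-Lipschitz, $M\ge1$.*

*Proof.* (a) Place disjoint copies of $J$ on the line, one for each $D$. Reproduce $g_j$ on the copies with $j\in D$, and set it to zero elsewhere. The new function has variation at most $d(4\ell+2)\le6d\ell$. Apply Lemma 1.

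(b) Translate so that $J=[0,\ell]$. Choose $i_1$ with $nM2^{-i_1}\le1$, and put $w_i=\max\{1,(2^i/M)^{1/4}\}$. Form a vector $v_j$ with one block for each $D$. The block is zero if $j\notin D$. Otherwise it lists:

- the values of $g_j$ at the integers of $J$;
- for $1\le i\le i_1$, the increments of $g_j$ over the dyadic intervals of length $2^{-i}$, multiplied by $w_i$.

Before weighting, the squared increments at level $i$ sum to at most $4\ell\min(2,M2^{-i})$. Hence $\|v_j\|_2^2\le Cd\ell\log(eM)$. By the Komlós bound, some signed sum has every coordinate at most $C\sqrt{d\ell\log(eM)}$ in modulus.

Up to an error $M2^{-i_1}$, the value $g_j(t)$ is a value at an integer plus at most one increment from each level. The same integer and intervals serve for all $j$. Since $1+\sum_iw_i^{-1}\le C\log(eM)$, the claim follows. ∎

**Lemma 3.** *Let $g_j(t,y)$, $y\in[0,1]$, satisfy the hypotheses of Lemma 1, 2(a) or 2(b) in $t$ for every $y$. Suppose it has variation at most $4$ in $y$ for every $t$. Then there are $y_1,\dots,y_n$ for which the conclusion of that lemma holds, with a larger constant, when $\sigma_jg_j(t)$ is replaced by*
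$$g_j(t,y_j)-\int_0^1g_j(t,y)\,dy.$$

*Proof.* Let $b(n)$ be the bound in the lemma concerned. In all three cases $b(2^kn)\le(k+1)2^{k/2}b(n)$.

Give each job $2^K$ equally spaced candidates for $y$, where $4n2^{-K}\le1$. Replacing the integrals by averages over the candidates costs at most $1$ in total.

Suppose each job has $2^{k+1}$ candidates left. Pair them, and form $\frac12(g_j(\cdot,y)-g_j(\cdot,y'))$ for each pair, assigning it to the domains of job $j$. These $2^kn$ functions satisfy the same hypotheses. Balance them, and keep $y$ or $y'$ according to the sign.

The sum of the jobs' averages changes by $2^{-k}$ times the signed sum. When one candidate per job remains, the total change is at most $\sum_{k\ge0}2^{-k}b(2^kn)\le Cb(n)$. ∎

## Appendix B. The static timetable: proof of Theorem 1(i)

**Rounding (Step 1).** Let $L=\lceil1/\varepsilon\rceil$, and run job $j$ at rate $\nu_j'=\lfloor L\nu_j\rfloor/L$. Its slowdown is at most $1/L\le\varepsilon$. The jobs fall into $n\le\min(N,L)$ classes of equal rate. For any offsets, the load has period $L$.

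**Telescoping (Step 2).** Number the jobs of one class so that $A_1\ge\dots\ge A_m$, and put $A_{m+1}=0$. Let $\theta_0=0$ and $\theta_i=\delta_1+\dots+\delta_i$. Give job $i$ the phase $x-\theta_{i-1}$, where $x$ is common to the class. With $s(x)=\{x\}-\frac12$,
$$\chi_i(x-\theta_{i-1})=\lfloor x-\theta_{i-1}\rfloor-\lfloor x-\theta_i\rfloor=\delta_i+s(x-\theta_i)-s(x-\theta_{i-1}).$$
The deviation of the class from its mean is therefore
$$Y(x)=-A_1s(x)+\sum_{i=1}^m(A_i-A_{i+1})\,s(x-\theta_i).$$
The coefficients have absolute sum $2A_1\le2$. So $Y$ has mean zero, $|Y|\le1$, and variation at most $4$ per period, whatever $m$ is.

**Balancing (Step 3).** For class $k$, with rate $\nu'_k$ and deviation $Y_k$, put $g_k(t,y)=Y_k(\nu_k't+y)$ on $[0,L]$. Its variation in $t$ is at most $6L$, and its integral in $y$ is zero. Lemmas 1 and 3 give offsets $y_k$ with
$$|X(t)|\le C\sqrt{n\log(6eL/n)}$$
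on $[0,L]$, and hence for all $t$. The right side increases with $n$ on $[1,L]$. Together with $n\le\min(N,L)$ and the trivial bound $|X|\le N$, this gives $|X|\le CB(N,\varepsilon)$. ∎

## Appendix C. The multiscale schedule: proof of Theorem 2

Subtract constants so that $0\le P_j\le1$. Let $L=2^R$ be the least power of two with $L\ge32/\varepsilon$, and put $L_r=L2^{-r}$.

**The family of schedules.** Let $b(s)=\min\{1,4\operatorname{dist}(s,\mathbb Z)\}$. For every $s$, at least one of $b(s)$ and $b(s-\frac12)$ equals $1$.

A *layer* is a pair $(r,\alpha)$ with $0\le r\le R$ and $\alpha\in\{0,\frac12\}$. Its *windows* are the intervals $[(k+\alpha)L_r,(k+\alpha+1)L_r]$, $k\in\mathbb Z$. Give each job one variable in $[0,1]$ for each window of each layer, and set
$$\varphi_j(t)=\Big(1-\frac\varepsilon2\Big)\nu_jt-3+\sum_{r,\alpha}4^{-r}\,y_{j,r,\alpha}(t)\,b(t/L_r-\alpha).$$
Here $y_{j,r,\alpha}(t)$ is the variable of the window containing $t$.

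The bumps vanish at the ends of their windows, so $\varphi_j$ is continuous. The sum lies in $[0,8/3]$, and its slope is at most
$$\sum_r8\cdot4^{-r}/L_r\le16/L\le\varepsilon/2$$
in modulus. Since $\nu_j\ge1$, every choice of the variables gives an $\varepsilon$-schedule with $\varphi_j(0)\in[-3,0]$.

**The mean.** Let all variables be independent and uniform, and define $\bar P_j(t)=\mathbb E\,P_j(\varphi_j(t))$. At time $t$, one bump with $r=0$ equals $1$. Integrating its variable first gives $\int_s^{s+1}P_j$, where $s$ is within $8/3$ of every possible value of $\varphi_j(t)$. Thus $\bar P_j(t)$ has the stated form.

**Fixing one layer.** Fix the layers one at a time, in order of increasing $r$. Consider a window $J$ of the current layer. For $t\in J$, let $g_j(t,y)$ be the expectation of $P_j(\varphi_j(t))$ over the later layers, when the current variable equals $y$.

Every possible phase is increasing, with speed at most $3/2$. Hence $g_j$ has variation at most $4L_r$ in $t$. It also has variation at most $2$ in $y$.

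If $r<R$, then $g_j$ is Lipschitz in $t$. To see this, cover the line by the closed intervals on which some bump of scale $r+1$ equals $1$. On each of them $\varphi_j(t)=\phi(t)+4^{-r-1}y'$, where $y'$ is still uniform, and $\phi$ is $\frac32$-Lipschitz and independent of $y'$. Integrating in $y'$ gives
$$4^{r+1}\int_{\phi(t)}^{\phi(t)+4^{-r-1}}P_j,$$
which is $2\cdot4^{r+1}$-Lipschitz in $t$. Averaging over the other variables preserves this bound.

By Lemmas 2(b) and 3, we can fix the variables of $J$ so that every domain's expected load changes by at most $C\sqrt{dL_r}\,(r+1)^{3/2}$ on $J$. They have no effect outside $J$.

For $r=R$ the windows have length $1$. Lemmas 2(a) and 3 bound the change by $C\sqrt d\log(eN)$. For $M$-Lipschitz traces, Lemma 2(b) gives $C\sqrt d\log^{3/2}(eM)$ instead.

**Summation.** The changes add up to the difference between the actual load and its original expectation. Since $\sum_r\sqrt{L_r}\,(r+1)^{3/2}\le C\sqrt L$, we obtain (4).

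Finally, the choice in a window uses only the traces at phases reachable during that window, and the earlier layers' choices in windows that meet it. By induction, the schedule up to time $t$ uses only phases reachable by time $t+2\sum_rL_r\le t+4L$. ∎

## Appendix D. Excess power controls the order parameter

From now on the jobs are periodic. Extend each schedule to $t<0$ by $u_j=0$, and put $w(s)=(1+|s|)^{-2}$.

Fix a real, even Schwartz function $\psi_0$ whose Fourier transform is positive on $(-\frac14,\frac14)$ and zero elsewhere. Normalize it so that $\psi=\psi_0^2$ has integral $1$. Then $\hat\psi\le1$, and $\hat\psi$ is positive on $(-\frac12,\frac12)$ and zero elsewhere. Define
$$a_j=\hat P_j(1)\,\hat\psi(\nu_j-\tfrac54),\qquad Z(t)=\sum_ja_j\,\mathrm e(\varphi_j(t)).$$
Since $|\nu_j-\frac54|\le\frac14$, we have $c|\hat P_j(1)|\le|a_j|\le1$.

**Lemma 4.** *For every schedule and every $t$,*
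$$|Z(t)|\le C\,\big(w*(X_++U)\big)(t).$$

*Proof.* Consider one job, and let $q=P_j-\bar P_j$, so that $|q|\le1$. We claim that for any Schwartz function $\kappa$,
$$\Big|\int\kappa(s)\big[q(\varphi(t+s))-q(\varphi(t)+\nu s)\big]ds\Big|\le C_\kappa\,(w*u)(t).\tag{6}$$
A bounded right-continuous function is the bounded pointwise limit of its one-sided mollifications, so we may assume that $q$ is smooth. We may also take $t=0$. Put
$$F(a,x)=\int_0^\infty\kappa(a+s)\,q(x+\nu s)\,ds.$$
Then $(\partial_a+\nu\partial_x)F=-\kappa(a)q(x)$. For $a\ge0$ it follows that
$$|\nu\partial_xF|\le|\kappa(a)|+\int_a^\infty|\kappa'|\le C_\kappa w(a).$$
By (2), for almost every $a$,
$$\frac d{da}F(a,\varphi(a))=-\kappa(a)q(\varphi(a))-u(a)\,\nu\,\partial_xF(a,\varphi(a)).$$
Integrating over $a>0$ bounds the part $s>0$ of (6). The part $s<0$ follows by reflection.

Now expand $q$ in Fourier series. The support of $\hat\psi$ gives
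$$\int\psi(s)\,q(x+\nu s)\,ds=0,\qquad \int\psi(s)\,\mathrm e(-\tfrac54s)\,q(x+\nu s)\,ds=a_j\,\mathrm e(x).$$
Apply (6) to these two kernels and sum over jobs:
$$|\psi*X|\le C\,w*U,\qquad |Z|\le\psi*|X|+C\,w*U.$$
Since $|X|=2X_+-X$ and $\psi\le Cw$, the lemma follows. ∎

## Appendix E. A fleet that cannot be flattened: proof of Theorem 1(ii)

All jobs here have $A_j=1$ and $\delta_j=\frac12$. Thus $c_0\le|a_j|\le1$ for an absolute constant $c_0>0$. For $z\in\mathbb C^n$ write
$$\|z\|_*=\int_0^1\Big|\sum_{k=0}^{n-1}z_k\,\mathrm e(kx)\Big|\,dx\le\|z\|_2.$$

**Lemma 5.** *There are absolute constants $K\in\mathbb N$ and $c_1\in(0,1)$ with the following property. For every $n$ there are $\sigma^1,\dots,\sigma^K\in\{\pm1\}^n$ such that, whenever $c_0\le|z_k|\le1$ for all $k$,*
$$\frac1K\sum_{i=1}^K\|\sigma^iz\|_*\ge c_1\sqrt n.$$
*Products are taken coordinatewise.*

*Proof.* Call the left side $\Psi(\sigma,z)$, put $c_1=c_0/8$, and choose the signs at random. A random signed sum $S$ satisfies $\mathbb E|S|^4\le3(\mathbb E|S|^2)^2$. Hölder's inequality therefore gives $\mathbb E\Psi\ge\|z\|_2/\sqrt3\ge4c_1\sqrt n$.

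As a function of $\sigma\in\mathbb R^{Kn}$, $\Psi$ is convex and $K^{-1/2}$-Lipschitz. Hence $\Pr(\Psi<2c_1\sqrt n)\le Ce^{-cKn}$ for each $z$.

The admissible $z$ have a $c_1$-net in the maximum norm with at most $C^n$ points. Moving to the nearest net point changes $\Psi$ by at most $c_1\sqrt n$. A union bound completes the proof when $K$ is large. ∎

**The fleet.** Let $Q\ge64/c_1^2$ be a large even absolute constant. For integers $n,G\ge1$ put
$$W=2nQ^G,\qquad W_1=Q^GW.$$
Write $\sigma^i_k=(-1)^{b^i_k}$ with $b^i_k\in\{0,1\}$. The jobs are indexed by $j=(k,g)$, with $0\le k<n$ and $1\le g\le G$. Their rates are
$$\nu_j=\nu_j^0+\frac1{2W_1}\sum_{i=1}^Kb_k^iQ^{-i},\qquad \nu_j^0=1+\frac{k+Q^{-g}}{2n}.$$
These lie in $[1,3/2]$, and the numbers $W\nu_j^0$ are distinct integers.

Put $C_0=2Q^{K+3}$. We show that
$$\varepsilon n\le C_0^{-G}\quad\Longrightarrow\quad\text{every }\varepsilon\text{-schedule has headroom at least }c\,G\sqrt n.\tag{7}$$
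The hypothesis gives $\varepsilon\le Q^{-K-1}/W_1$. Write $Z(t)=\sum_jz_j(t)\,\mathrm e(\nu_j^0t)$, where $z_j(t)=a_j\,\mathrm e(\varphi_j(t)-\nu_j^0t)$. Then
$$|\dot z_j|\le2\pi\big(|\nu_j-\nu_j^0|+\tfrac32\varepsilon\big)\le16/(QW_1)\le1/W_1.$$

**The slowest scale produces a good time (Step 1).** Let $t_0\ge0$ be any multiple of $W$, and put $t_i=t_0+Q^iW_1$ for $1\le i\le K$. Because $Q$ is even, $(\nu_j-\nu_j^0)(t_i-t_0)$ is within $1/Q$ of $b_k^i/2$ modulo one. The slowdown contributes at most $\frac32\varepsilon Q^KW_1\le3/(2Q)$ cycles. Hence
$$|z_j(t_i)-\sigma_k^iz_j(t_0)|\le16/Q\le c_1/2.$$
Apply Lemma 5 to each $g$ and sum over $g$. For some $t_*\in\{t_1,\dots,t_K\}$, the polynomials $F_g(x)=\sum_kz_{(k,g)}(t_*)\,\mathrm e(kx)$ satisfy
$$\sum_g\int_0^1|F_g|\ge\tfrac12c_1G\sqrt n.\tag{8}$$

**The middle scale aligns the groups (Step 2).** Since $t_*$ is a multiple of $W$, for $0\le s\le W$ we can write
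$$Z(t_*+s)=Z^0(s)+E(s),\qquad Z^0(s)=\sum_jz_j(t_*)\,\mathrm e(\nu_j^0s).$$
Put $s=2n(x+\ell)$, with $x\in[0,1)$ and an integer $0\le\ell<Q^G$. Then
$$|Z^0(s)|=\Big|\sum_g\mathrm e\big(Q^{-g}(x+\ell)\big)F_g(x)\Big|.$$
Expand $\ell=\sum_g\ell_gQ^{g-1}$ in base $Q$. The $g$-th term depends only on the digits $\ell_1,\dots,\ell_g$, and $\ell_g$ rotates it by $2\pi\ell_g/Q$. Choosing the digits in turn, we bring every nonzero term within angle $\pi/Q$ of the positive real axis. Thus
$$\max_\ell|Z^0(2n(x+\ell))|\ge\tfrac12\sum_g|F_g(x)|.\tag{9}$$

**The scheduler cannot undo this (Step 3).** We have
$$E(s)=\int_0^W\mathbf 1[s'<s]\sum_j\dot z_j(t_*+s')\,\mathrm e(\nu_j^0s)\,ds'.$$
The exponentials are orthogonal on $[0,W]$. Minkowski's inequality gives
$$\Big(\frac1W\int_0^W|E|^2\Big)^{1/2}\le\frac W{W_1}\sqrt{nG}=Q^{-G}\sqrt{nG}.$$
Bounding a maximum by the square root of a sum of squares,
$$\int_0^1\max_\ell|E(2n(x+\ell))|\,dx\le\Big(\frac1{2n}\int_0^W|E|^2\Big)^{1/2}\le Q^{-G/2}\sqrt{nG}\le\tfrac18c_1G\sqrt n.$$
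With (8) and (9), this shows that $|Z|\ge c_1G\sqrt n/8$ somewhere in $[t_*,t_*+W]$. Since $t_0$ is arbitrarily large, Lemma 4 gives
$$\tfrac18c_1G\sqrt n\le C\big(\limsup X_++\varepsilon nG\big).$$
The constant $C$ does not depend on $Q$, and $\varepsilon nG\le1/Q$. Taking $Q$ large proves (7).

**Choice of parameters (Step 4).**

- If $\varepsilon N\le1/C_0$, take $G=\min\{N,\lfloor\log_{C_0}(1/(\varepsilon N))\rfloor\}$ and $n=\lfloor N/G\rfloor$. Then (7) applies, and $G\sqrt n\ge\sqrt{NG/2}\ge cB(N,\varepsilon)$.
- If $\varepsilon\le1/C_0<\varepsilon N$, take $G=1$ and $n=\lfloor1/(C_0\varepsilon)\rfloor\le N$. Then (7) applies, and $\sqrt n\ge c\,\varepsilon^{-1/2}\ge cB(N,\varepsilon)$.
- If $\varepsilon>1/C_0$, then $B(N,\varepsilon)\le\sqrt{C_0}$, and a single job already has headroom $1/2$. ∎

## Appendix F. Arbitrary stalls: proof of Theorem 3

Put $W=1/\Delta\ge2$. The exposed rates are $\Delta$-separated in an interval of length $1/2$, so $n\le1+W/2\le W$.

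Fix a time $t_0$ and rescale by setting $x_j=W\nu_j$. Then
$$Z(t_0+Ws)=\sum_jz_j(s)\,\mathrm e(x_js),\qquad z_j(s)=a_j\,\mathrm e\big(\varphi_j(t_0+Ws)-x_js\big),$$
and $|z_j'(s)|\le3\pi W\,u_j(t_0+Ws)$. Let $\mu$ be the measure that places at each $x_j$ the mass
$$W\int w(s)\,u_j(t_0+Ws)\,ds,$$
and let $m=m(t_0)$ be its total mass. Steps 1–4 prove that, for a small absolute constant $c_2$,
$$m\le c_2n\quad\Longrightarrow\quad\int w(s)\,X_+(t_0+Ws)^2\,ds\ge cn.\tag{10}$$

**Discarding frequencies near heavy stalls (Step 1).** Let $S$ be the set of exposed jobs $k$ such that
$$\mu([x_k-R,x_k+R])\le R\quad\text{for all }R\ge1.\tag{11}$$
Each other exposed job is the centre of an interval that violates (11). By the finite Vitali lemma, some disjoint subfamily of these intervals has triples that cover them all. The exposed points are $1$-separated, so the triple of an interval of radius $R\ge1$ contains at most $7R$ of them. Hence at most $7m$ exposed jobs are discarded. If $c_2\le1/14$, then $|S|\ge n/2$.

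**The test function (Step 2).** Put
$$f(s)=\sum_{k\in S}\frac{z_k(0)}{|z_k(0)|}\,\mathrm e(x_ks),\qquad I=\int\psi(s)\,\overline{f(s)}\,Z(t_0+Ws)\,ds.$$
For $k\in S$ and $j\ne k$ we have $|x_j-x_k|\ge1$, so $\hat\psi(x_j-x_k)=0$. It follows that $\int\psi|f|^2=|S|$. It also follows that replacing each $z_j(s)$ by $z_j(0)$ turns $I$ into $\sum_{k\in S}|a_k|\ge cn$.

To bound the error of this replacement, define
$$H(s,x)=\int_{-\infty}^s\psi_0(s')f(s')\,\mathrm e(-xs')\,ds',\qquad \mathcal C(x)=\sup_s|H(s,x)|.$$
By (1), $\|\mathcal C\|_2\le C\sqrt n$. Since $\psi=\psi_0^2$, integration by parts gives, for $s'\ge0$,
$$\Big|\int_{s'}^\infty\psi(s)f(s)\,\mathrm e(-xs)\,ds\Big|\le\Big(|\psi_0(s')|+\int_{s'}^\infty|\psi_0'|\Big)\mathcal C(x)\le Cw(s')\,\mathcal C(x).$$
The same bound holds for the integral over $(-\infty,s']$ when $s'\le0$. Write $z_j(s)-z_j(0)=\int_0^sz_j'$ and exchange the integrals. This yields
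$$|I|\ge cn-C\int\mathcal C\,d\mu.\tag{12}$$

**Spreading the stalls in frequency (Step 3).** Let $r(x)=\max\{1,\min_{k\in S}|x-x_k|\}$, a $1$-Lipschitz function. We claim that
$$\mathcal C(x)\le\mathcal C(x')+C\quad\text{whenever }|x-x'|\le r(x)/2.\tag{13}$$
Consider the contribution of each $k\in S$ to $\mathrm e(xs)H(s,x)$. At most four indices satisfy $|x_k-x|<2$. Each contributes at most $\|\psi_0\|_1$ in modulus, both at $x$ and at $x'$.

For the other indices, $|x_k-x|\ge\max(2,r(x))$ and $|x_k-x'|\ge|x_k-x|/2$. Up to its fixed unimodular coefficient, the contribution of such an index is
$$\int_{-1/4}^{1/4}\hat\psi_0(\xi)\,\frac{\mathrm e((x_k+\xi)s)}{2\pi i\,(x_k+\xi-x)}\,d\xi.$$
Replacing $x$ by $x'$ changes this by at most $Cr(x)/|x_k-x|^2$. The points $x_k$ are $1$-separated, so these changes sum to at most $C$. This proves (13).

Average (13) over $x'$ and integrate against $\mu$:
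$$\int\mathcal C\,d\mu\le Cm+\int\mathcal C(x')\,\theta(x')\,dx',\qquad \theta(x')=\int\frac{\mathbf 1[\,|x-x'|\le r(x)/2\,]}{r(x)}\,d\mu(x).$$
Clearly $\int\theta=m$. If $|x-x'|\le r(x)/2$, then $r(x)/2\le r(x')\le3r(x)/2$. So $x$ lies within $2r(x')$ of the point $x_k$, $k\in S$, nearest to $x'$. By (11),
$$\theta(x')\le\frac3{2r(x')}\cdot2r(x')=3.$$
Hence $\|\theta\|_2\le\sqrt{3m}$. With (12) and the Cauchy–Schwarz inequality,
$$|I|\ge cn-C\big(m+\sqrt{mn}\big).\tag{14}$$

**Returning to the load (Step 4).** For $W\ge1$,
$$\int\psi(s-v/W)\,w(v)\,dv\le Cw(s).$$
For $|s|\le1$ this is immediate, and for $|s|>1$ it follows by splitting the integral at $|v|=W|s|/2$. Consequently, for every bounded $Y\ge0$,
$$\int\psi(s)\,(w*Y)(t_0+Ws)\,ds\le C\int w(s)\,Y(t_0+Ws)\,ds.$$
Now bound $I$ using Lemma 4. For the term containing $X_+$, use the Cauchy–Schwarz inequality, $\int\psi|f|^2\le n$, and $(w*X_+)^2\le2\,w*X_+^2$. For the term containing $U$, use $|f|\le n\le W$. We obtain
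$$|I|\le C\sqrt n\,\Big(\int w(s)\,X_+(t_0+Ws)^2\,ds\Big)^{1/2}+Cm.$$
Comparison with (14) proves (10) when $c_2$ is small.

**Averaging over time (Step 5).** Since $\int w=2$, every bounded $Y$ satisfies
$$\frac1T\int_0^T\!\!\int w(s)\,Y(t_0+Ws)\,ds\,dt_0=\frac2T\int_0^TY+o(1)\qquad(T\to\infty).$$
Taking $Y=U$, the mean of $m(t_0)$ over $[0,T]$ is at most $2W\Lambda+o(1)$. If $\Lambda\le c_2n\Delta/5$, this is at most $c_2n/2$ for large $T$. By Markov's inequality, (10) then applies to at least half of the times $t_0\in[0,T]$. Taking $Y=X_+^2$ completes the proof. ∎
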